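\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Direct Proof of the Optimality of the Mean/Max Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform sample can be told from an exponential one, whatever the scale, by dividing its mean by its maximum. Rochet and Serra showed that the resulting test has the highest power among scale-free tests. We give a proof that consists of one pointwise inequality and one exchange of integrals. It requires no maximal invariant, no change of variables and no computation of a density. It also yields a stronger conclusion: the mean/max test is uniformly most powerful among all tests of the same level, scale-free or not.
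\end{abstract}

\section{Introduction}

Since the work of Balkema and de Haan \cite{BdH} and Pickands \cite{Pickands}, excesses over a high threshold have commonly been modeled by the Generalized Pareto Distribution (GPD). The shape of its density changes at two values of the tail index $k$, namely $k=0$ (exponential) and $k=1$ (uniform). Deciding between these two cases when the scale is unknown is a problem of separate families in the sense of Cox \cite{Cox}. Rochet and Serra \cite[Theorem 2.1]{RS} proved that the best scale-free test rejects uniformity when the ratio $\tau_n$ of the sample mean to the sample maximum is small, and they built a tail classification method on this statistic.\\

Results of this kind are usually obtained by invariance. One reduces the sample to a maximal invariant, computes its density under each hypothesis and applies the Neyman--Pearson lemma \cite{NP}. This is the route taken in \cite{RS}. Carried out in general, it expresses the best invariant test as a ratio of integrated likelihoods, see \cite[Section II.2.2]{HS} and \cite[Eq.~(4.7)]{Lehmann}, and this formula gives the shortest earlier derivation known to us. Related optimal tests between separate families can be found in \cite{Uthoff,QS}.\\

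In this paper, we remove the reduction by invariance. The mean/max test compares $e^{-\lambda \sum x_i}$ with $e^{-\mu \max x_i}$ for a suitable $\mu$. Up to constants, the first function is an exponential likelihood and the second is a mixture of uniform likelihoods, so the powers of two tests can be compared directly on the original sample. The tools are classical: the sign argument is Neyman and Pearson's, and mixing over the null hypothesis is the least favorable distribution method of Lehmann and Stein \cite{LS}, see also \cite[Section 3.8]{LR}. Our contribution is the choice of the mixture and the stronger theorem that follows, for which we know of no earlier reference. No result from these works is assumed.\\

Section \ref{sec:test} contains the theorem, its complete proof and a comparison with the invariance argument. Section \ref{sec:gpd} gives a consequence for the GPD model. The value of the threshold, which the proof does not use, is recalled in the Appendix.

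\section{Most powerful test of uniform against exponential tails}\label{sec:test}

We observe $n \geq 2$ independent positive random variables $X=(X_1,\dots,X_n)$ with a common distribution. The null hypothesis is
$$ \mathcal H_0: \text{ the distribution is uniform on $[0,\theta]$ for some $\theta>0$,} $$
and the alternative is
$$ \mathcal H_1: \text{ the distribution is exponential with some rate $\lambda>0$.} $$
A test is a Borel function $\Psi:(0,\infty)^n \to [0,1]$, giving the probability of rejecting $\mathcal H_0$. It has level $\alpha$ if $\mathbb E_\theta \Psi(X) \leq \alpha$ for all $\theta>0$, where $\mathbb E_\theta$ refers to the uniform distribution on $[0,\theta]$. It is scale-free if $\Psi(tx)=\Psi(x)$ for all $t>0$ and all $x$. Writing $S(x)=x_1+\dots+x_n$ and $M(x)=\max_i x_i$, the power of $\Psi$ at the rate $\lambda$ is $\lambda^n \int \Psi e^{-\lambda S}\,dx$, where $x$ ranges over $(0,\infty)^n$. The mean/max statistic is
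$$ \tau_n := \frac{S(X)}{n M(X)} \in \Big[\frac 1 n, 1\Big]. $$
It is unchanged when $X$ is replaced by $X/\theta$, so its distribution under $\mathcal H_0$ is the same for every $\theta$.

\begin{theorem}\label{main}
Let $\alpha \in (0,1)$ and let $c_\alpha$ satisfy $\mathbb P(\tau_n \leq c_\alpha \vert \mathcal H_0)=\alpha$. Then $\Phi=\mathds 1\{\tau_n \leq c_\alpha\}$ is uniformly most powerful among all tests of level $\alpha$ of $\mathcal H_0$ against $\mathcal H_1$. In particular, being scale-free, it is the most powerful scale-free test of level $\alpha$.
\end{theorem}

\noindent \textit{Proof.} Let $\Psi$ be any test of level $\alpha$. For every $\theta>0$,
\begin{equation}\label{level}
\int_{\{M \leq \theta\}} (\Phi-\Psi)\,dx = \theta^n \big(\alpha - \mathbb E_\theta \Psi(X)\big) \geq 0.
\end{equation}
Fix $\lambda>0$ and set $\mu = n c_\alpha \lambda>0$, so that $\Phi=\mathds 1\{\lambda S \leq \mu M\}$. Then
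\begin{equation}\label{sign}
(\Phi-\Psi)\big(e^{-\lambda S}-e^{-\mu M}\big) \geq 0,
\end{equation}
because both factors are nonnegative where $\Phi=1$ and nonpositive where $\Phi=0$. Integrating \eqref{sign}, writing $e^{-\mu M}=\int_M^\infty \mu e^{-\mu\theta}\,d\theta$ and using Fubini's theorem and \eqref{level}, we get
\begin{equation}\label{chain}
\begin{aligned}
\int (\Phi-\Psi)\,e^{-\lambda S}\,dx &\geq \int (\Phi-\Psi)\,e^{-\mu M}\,dx \\
&= \int_0^\infty \mu e^{-\mu\theta} \int_{\{M\leq\theta\}} (\Phi-\Psi)\,dx\,d\theta \ \geq \ 0.
\end{aligned}
\end{equation}
The integrals converge absolutely since $|\Phi-\Psi|\leq 1$ and $M \geq S/n$. The first one, multiplied by $\lambda^n$, is the power of $\Phi$ minus the power of $\Psi$. \qed \\

The same lines show that the optimal test is unique. If $\Psi$ has the same power as $\Phi$ at one value of $\lambda$, equality holds throughout \eqref{chain}, hence almost everywhere in \eqref{sign}. The second factor in \eqref{sign} can vanish only on the $n$ hyperplanes $\{S = nc_\alpha x_i\}$, so $\Psi=\Phi$ almost everywhere.\\

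For comparison, the invariance argument first shows that every scale-free test is a function of $(X_1/X_n,\dots,X_{n-1}/X_n)$. It then finds the density of this vector under each hypothesis, by changing variables in $\mathbb R^n$ and integrating out the last coordinate. Finally, it applies the Neyman--Pearson lemma to the ratio of the two densities,
$$ \frac{\int_0^\infty v^{n-1} e^{-vS}\,dv}{\int_0^\infty v^{n-1} \mathds 1\{vM \leq 1\}\,dv} = \frac{n!}{(n\tau_n)^n}. $$
One may quote the left-hand side from the general formula in \cite{Lehmann}, but the reduction and the change of variables are then part of the proof of that formula. Of all these steps, the proof above keeps only \eqref{sign}, the inequality behind the Neyman--Pearson lemma. The rest is replaced by the identity $e^{-\mu M}=\int_M^\infty \mu e^{-\mu\theta}\,d\theta$.\\

It is stated in \cite[Section 2]{RS} that this problem has no uniformly most powerful test, on the grounds that the likelihood ratio involves the unknown parameters. Theorem \ref{main} shows that there is one. To see why, note that averaging the uniform likelihood $\theta^{-n}\mathds 1\{M\leq\theta\}$ over the Gamma distribution of $\theta$ with shape $n+1$ and rate $\mu$ gives the density $\mu^n e^{-\mu M}/n!$. This least favorable distribution does depend on $\lambda$, through $\mu=nc_\alpha\lambda$, but the rejection region $\{\lambda S\leq \mu M\}$ does not.

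\section{Extension to the Generalized Pareto model}\label{sec:gpd}

The uniform distributions form the boundary of the GPD submodel $k\geq 1$. For $k>0$, the GPD with tail index $k$ and scale $\sigma>0$ has quantile function
$$ Q(u) = \frac \sigma k \big(1-(1-u)^k\big), \quad u\in[0,1]. $$
A standard comparison of star-ordered distributions, in the spirit of \cite{BP}, extends the theorem to this whole submodel.

\begin{corollary}
The test $\Phi$ of Theorem \ref{main} is uniformly most powerful at level $\alpha$ for the null hypothesis of a GPD with unknown $k\geq 1$ and $\sigma>0$, against $\mathcal H_1$.
\end{corollary}

\noindent \textit{Proof.} A test of level $\alpha$ for this larger hypothesis has level $\alpha$ for $\mathcal H_0$, so its power is at most that of $\Phi$. It remains to check the level of $\Phi$. Write $X_i=Q(U_i)$, where $U=(U_1,\dots,U_n)$ has independent standard uniform coordinates. For $k\geq 1$, the function $Q$ is increasing and concave with $Q(0)=0$, so $Q(u)/u$ is nonincreasing. Hence
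$$ \frac{X_i}{M(X)} = \frac{Q(U_i)}{Q(M(U))} \geq \frac{U_i}{M(U)}. $$
Averaging over $i$ gives $\tau_n(X)\geq\tau_n(U)$, and therefore $\mathbb P(\tau_n(X)\leq c_\alpha)\leq\alpha$. \qed

\appendix

\section{Threshold of the test}

The null distribution of $\tau_n$ is known, see \cite[Lemma A.1]{RS}. We rederive it to show that $c_\alpha$ exists for every $\alpha\in(0,1)$. Let $F_{n-1}$ be the Irwin--Hall distribution function, that of a sum of $n-1$ independent standard uniform variables.

\begin{lemma}
For all real $c$, we have $\mathbb P(\tau_n\leq c\,\vert\mathcal H_0)=F_{n-1}(nc-1)$. Consequently,
$$ c_\alpha = \frac{1+F_{n-1}^{-1}(\alpha)}{n}. $$
\end{lemma}

\noindent \textit{Proof.} Take $\theta=1$. Given $X_n=m$, the other observations all lie in $[0,m]$ with probability $m^{n-1}$, and on this event their ratios to $m$ are independent standard uniform variables with sum $n\tau_n-1$. By symmetry in the position of the maximum,
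$$ \mathbb P(\tau_n\leq c\,\vert\mathcal H_0) = n\int_0^1 m^{n-1}F_{n-1}(nc-1)\,dm = F_{n-1}(nc-1). $$
The value of $c_\alpha$ follows because $F_{n-1}$ is a continuous increasing bijection from $[0,n-1]$ onto $[0,1]$. \qed

\end{document}
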